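# Sharp Bounds on the Cost of Congestion Control in Overlay-based Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In overlay-based decentralized federated learning (DFL), an iteration ends when the last copy of a model has been delivered. Sun, Nguyen, and He showed that equal bandwidth sharing minimizes this time, and remarked that TCP should therefore attain the minimum automatically. The standard fluid model of TCP, however, is α-fair sharing, which is not equal sharing. We determine the resulting worst-case slowdown, including its leading constant. Under proportional fairness, it is asymptotic to $\frac{\pi}{4}\sqrt h$ on routes of $h$ links, to $\frac12\ln m$ for $m$ agents that communicate directly, and to $\frac18\sqrt m\ln m$ for $m$ agents that may relay for each other. We give the corresponding orders for every $\alpha>0$ and the constants for every $\alpha\ge1$. The lower bounds hold with equal message sizes and optimal overlay routing. Relaying thus turns a logarithmic loss into a polynomial one.

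**Index Terms.** Decentralized federated learning, overlay network, congestion control, α-fairness.

## I. Introduction

In *decentralized federated learning (DFL)*, agents train a common model by repeatedly exchanging parameter vectors with their neighbors. When the agents form an overlay on a bandwidth-limited network, these exchanges compete for underlay links, and the slowest one sets the duration of the iteration.

Sun, Nguyen, and He [1] optimize this duration by letting agents relay each other's vectors along multicast trees. Their design rests on a simple formula [1, Lemma III.1]. If all messages have size $\kappa$, and link $e$ has capacity $C_e$ and carries $n_e$ agent-to-agent connections, then the minimum completion time is

$$\tau=\max_e \kappa n_e/C_e. \tag{1}$$

It is attained by sharing each link equally. They remark that no rate control is then needed, since running every connection over TCP should achieve (1).

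The remark is correct for a max-min fair protocol. TCP, however, gives less bandwidth to a connection that crosses more congested links. Such a connection may catch up when its competitors finish. It may also meet new competitors that were themselves held back until then. This leads to our question: *by how much can an iteration exceed (1) when the rates are left to congestion control, and does relaying change the answer?*

### A. Related Work

**Models of congestion control.** We use the price model of Kelly, Maulloo, and Tan [2] with the α-fair utilities of Mo and Walrand [3]. The case $\alpha=1$ is proportional fairness, which describes TCP Vegas [4]. The case $\alpha=2$ describes loss-based TCP with equal round-trip times [5], and $\alpha\to\infty$ gives max-min fairness. The bias against long routes is classical [6], and the loss in the smallest *instantaneous* allocation is studied in [7]. On routes of $h$ links, instantaneous rates alone bound our slowdown by $h^{1/\alpha}$. We show that the correct exponent is $1/(1+\alpha)$.

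**Completion times under fair sharing.** The closest results concern scheduling under packing constraints. Proportional fairness is constant-competitive for total completion time [8], [9]. Applying this repeatedly gives an $O(\log n)$ slowdown for $n$ independent connections when $\alpha=1$. Logarithmic guarantees for group completion times appear in [10], with lower bounds for schedulers that do not know the job sizes. We therefore do not claim the logarithmic upper bound for $\alpha=1$ as new. Our additions in that setting are the exact constant for every $\alpha$ and a matching lower bound with equal sizes. To our knowledge, the sharp dependence on route length and on relaying has not been determined before. Work on coflows has shown that per-flow fairness can delay a collective transfer, and has used pacing as a remedy [11], [12].

**Relaying over TCP.** Baccelli et al. [13] study the long-run throughput of trees of TCP connections under exogenous cross traffic. We study a finite transfer in which the connections congest one another. Our constructions hold traffic back and release it later to block other traffic. This mechanism is familiar from instability examples for queueing networks [14], [15].

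### B. Summary of Contributions

1) We show that the slowdown on routes of $h$ links never exceeds $h^{1/(1+\alpha)}$, and we find its exact asymptotic worst case.

2) For direct communication among $m$ agents, we show that the worst-case slowdown is logarithmic, with an explicit sharp constant for every $\alpha>0$.

3) With relaying, we show that it is $\Theta(m^{1/(1+\alpha)}\log m)$, with an explicit sharp constant for every $\alpha\ge1$. An overlay routing that halves (1) can increase the actual time by a factor of this order.

**Roadmap.** Section II formulates the problem, Section III presents the analysis, Section IV evaluates the bounds, and Section V concludes. **All proofs are in the Appendix.**

## II. Problem Formulation

### A. Notations

We fix $\alpha\in(0,\infty)$, and asymptotic notation may depend on it. We write $z_+=\max(z,0)$ and $\beta=1/(1+\alpha)$, so that $\alpha\beta=1-\beta$. The three constants in our results are

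$$c_\alpha=\frac{\pi\beta(1-\beta)}{\sin\pi\beta},\qquad \gamma_\alpha=1+\alpha+\frac{2\alpha\ln\alpha}{\alpha-1},\qquad d_\alpha=\frac{\alpha^{2\alpha/(1+\alpha)}}{(1+\alpha)^3},$$

where $\gamma_1=4$ by continuity.

### B. Network Model

We use the model of [1]. There are $m$ agents on an undirected underlay, and each pair of agents has a fixed symmetric path. The two directions of a link have equal capacity and are treated as separate links. Propagation delays are zero.

The mixing matrix activates a connected graph on the agents. Each agent must deliver a message of size $\kappa$ to its neighbors in this graph. A *routing* assigns each agent a multicast tree in the overlay, rooted at that agent and reaching its neighbors.

Each edge of each tree is a *connection*. Its *parent* is the preceding connection in the tree, if there is one. Its *route* is the set of underlay links used by it and its ancestors. We write $e\in i$ if connection $i$ itself uses link $e$. A routing is *direct* if no connection has a parent, and *optimal* if it minimizes (1) over all routings.

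### C. Congestion Control Model

Let $y_i(t)$ be the data delivered by connection $i$ up to time $t$, and let $x_i=\dot y_i$. A relay can store a whole message and forwards data as it arrives. Thus $y_i\le y_{\mathrm{par}(i)}$, where $y_{\mathrm{par}(i)}\equiv\kappa$ if $i$ has no parent. Connection $i$ is *backlogged* when this inequality is strict.

**Definition 1.** An *execution* consists of nondecreasing Lipschitz functions $y_i\le y_{\mathrm{par}(i)}$ with $y_i(0)=0$, and measurable prices $p_e\ge0$, such that at almost every time

$$\sum_{i:\,e\in i}x_i\le C_e,\quad\text{with equality if }p_e>0, \tag{2}$$

$$q_i:=\sum_{e\in i}p_e\le x_i^{-\alpha},\quad\text{with equality if $i$ is backlogged.} \tag{3}$$

Here $0^{-\alpha}=\infty$. These are the optimality conditions for maximizing $\sum_i x_i^{1-\alpha}/(1-\alpha)$, or $\sum_i\ln x_i$ when $\alpha=1$, over the unfinished connections. A connection without backlog is capped at the current rate of its parent.

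### D. Objective

Let $T_i$ be the time at which $y_i$ reaches $\kappa$, and let $T=\max_iT_i$. The *slowdown* is $T/\tau$. We study its supremum over instances, optimal routings, and executions in three cases:

- $S_{\rm hop}(h)$: every route has at most $h$ links;
- $S_{\rm dir}(m)$: there are $m$ agents and the routing is direct;
- $S_{\rm rel}(m)$: there are $m$ agents and relaying is allowed.

Our upper bounds also hold for nonoptimal routings, relative to their own value of (1). We choose units so that $\kappa=\tau=1$. In particular, $C_e\ge n_e$ for every link.

## III. Slowdown Analysis

### A. Basic Properties

The upper bounds follow from limits on how much price the traffic can generate.

**Lemma III.1.** An execution always exists, and its rates are unique under direct routing. Every execution satisfies the following, where pointwise statements hold almost everywhere:

(i) $p_e\le1$ and $\int_0^\infty p_e\,dt\le1$ for every link $e$.

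(ii) $\sum_iq_i(1-x_i)\le0$.

(iii) For $t<T_i$, some connection $j$, equal to $i$ or an ancestor of $i$, has $x_j=x_i>0$ and $q_j=x_i^{-\alpha}$.

For the lower bounds, it suffices to specify which connections use which links. An *abstract system* consists of links with $C_e\ge n_e$ and connections on distinct unordered pairs of agents, each using a nonempty set of links.

**Lemma III.2.** Suppose that in an abstract system either (a) no connection has a parent, or (b) the connections form multicast trees with distinct roots, and no leaf is also a root. After adding two agents, the system can be made part of an optimal routing with $\tau=1$ for an instance of Section II-B. The other connections of this routing do not interact with the given ones. In case (a), the routing is direct.

### B. Dependence on Route Length

A link can charge a price of at most one, for at most one unit of time. Spreading $h$ such units over a period of length $T$ holds a connection at rate $(T/h)^{1/\alpha}$, which suggests $T\approx h^\beta$. The exact answer is smaller. A link that charges late needs traffic that has waited, and some of that traffic has already leaked through.

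**Theorem III.3.** For every $h$, we have $S_{\rm hop}(h)\le h^{\beta}$. As $h\to\infty$,

$$S_{\rm hop}(h)=(c_\alpha+o(1))\,h^{1/(1+\alpha)}.$$

The lower bound holds even under direct routing.

*Remark:* Pacing removes the loss. If every connection is capped at $\kappa/\hat\tau$ with $\hat\tau\ge\tau$, then all caps can be met at once and $T=\hat\tau$. The estimate must err in this direction, however. The delayed traffic in our construction and its competitors all have rates at most $1+1/N$, with $N$ arbitrarily large. A cap of $(1+\epsilon)\kappa/\tau$ therefore leaves the lower bound intact.

### C. Dependence on the Number of Agents

*1) Direct Routing:* Without relays, every waiting connection must be held back by prices that faster connections generate. The number of unfinished connections must then decay exponentially, and $\gamma_\alpha$ is the slowest sustainable rate of decay.

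**Theorem III.4.** A direct routing with $n$ connections has slowdown at most $(1/\gamma_\alpha+o(1))\ln n$, and this is asymptotically attained. Moreover,

$$S_{\rm dir}(m)=\left(\frac{2}{\gamma_\alpha}+o(1)\right)\ln m.$$

For $\alpha=1$ and every $n$, the slowdown is at most $\ln(2+\sqrt n)\le\ln(m+2)$.

*2) Overlay Relaying:* With relays, holding back one connection also holds back all its descendants, at no further price. Once released, each descendant can congest a different link. A single tree can thus generate price of order $m$ in return for the price needed to hold one connection.

**Theorem III.5.** For every $\alpha>0$, we have $S_{\rm rel}(m)=\Theta(m^{\beta}\log m)$. For $\alpha\ge1$,

$$S_{\rm rel}(m)=(d_\alpha+o(1))\,m^{1/(1+\alpha)}\ln m.$$

The upper bound in this formula holds for every $\alpha>0$.

*Remark:* In our lower-bound instances, direct routing finishes in time $2$ under α-fair sharing. Formula (1) predicts that the optimal overlay routing halves this time. In fact, it multiplies the time by $\Theta(m^\beta\log m)$.

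## IV. Performance Evaluation

All values in this section come from closed-form expressions, not from simulations.

### A. Leading Terms

| Worst-case slowdown | $\alpha=1$ | $\alpha=2$ |
|---|---|---|
| Routes of $h$ links | $\frac\pi4\sqrt h$ | $0.806\,h^{1/3}$ |
| $m$ agents, direct | $\frac12\ln m$ | $0.346\ln m$ |
| $m$ agents, relaying | $\frac18\sqrt m\ln m$ | $0.093\,m^{1/3}\ln m$ |

### B. Small Networks

Consider a connection that crosses a private link of capacity $1$ and then $g$ links of capacity $N+1$. Each of these $g$ links also carries $N$ one-hop connections, so $\tau=1$.

Put $\rho=g^{-1/\alpha}$. By (3), the long connection runs at $\rho$ times the rate of the short ones. The short ones finish at time $(N+\rho)/(N+1)$, and the long one then sends its remaining $1-\rho$ at rate $1$. Hence

$$T=1+\frac{N}{N+1}\left(1-g^{-1/\alpha}\right).$$

Three connections ($g=2$, $N=1$) already give $T>1$ for every finite $\alpha$, and $T=5/4$ for $\alpha=1$. With $g=4$ and $N=3$, the slowdown is about $1.56$ for $\alpha=1$ and $1.38$ for $\alpha=2$.

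In the other direction, consider ten agents, as in the experiments of [1]. Theorem III.4 bounds the slowdown of direct routing under proportional fairness by $2.5$ on every underlay.

## V. Conclusion

This work determined how far α-fair congestion control can be from the optimal iteration time in overlay-based DFL. The loss is logarithmic in the number of agents for direct communication and polynomial once agents relay. An overlay routing chosen by (1) should therefore be accompanied by pacing.

These are worst-case results in a fluid model with equal connection weights and whole-message relay buffers. The routings in our lower bounds are optimal, but need not be the only optimal ones. The leading constant of $S_{\rm rel}$ for $\alpha<1$ remains open.

## Appendix: Supporting Proofs

Statements about rates and prices hold almost everywhere. We repeatedly use Hölder's inequality in the form

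$$\int w^\beta\le\Big(\int x\Big)^{1-\beta}\Big(\int w\,x^{-\alpha}\Big)^{\beta}\qquad(w\ge0,\ x>0). \tag{4}$$

### Proof of Lemma III.1

If $p_e>0$, the load on $e$ is $C_e\ge n_e$. Some connection $i$ on $e$ then has $x_i\ge1$, so $p_e\le q_i\le1$. The link carries $n_e$ units of data in total, so it is saturated for at most one unit of time. This proves (i).

For (ii), condition (2) gives

$$\sum_iq_i=\sum_ep_en_e\le\sum_ep_eC_e=\sum_iq_ix_i.$$

For (iii), let $j$ be the first backlogged connection on the way from $i$ to the source. It exists because $y_i(t)<1$, and it satisfies $y_j(t)=y_i(t)$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence $x_j=x_i$, and (3) applies with equality to $j$.

Under direct routing, the rates between completions maximize a strictly concave function over a fixed polytope, so they are unique.

For existence, fix a state and let $h$ bound the route lengths. Take a vector $x$ on the unfinished connections, with entries in $[h^{-1/\alpha},\max_eC_e]$. Let $\Phi(x)$ be the α-fair allocation in which each unfinished connection $i$ without backlog is capped at $x_{\mathrm{par}(i)}$.

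The map $\Phi$ is continuous. By the argument for (i), its link multipliers are at most one, so each rate equals its cap or is at least $h^{-1/\alpha}$. Brouwer's theorem gives a fixed point. These constant rates satisfy Definition 1 for a positive length of time. Since rates are bounded, an execution on $[0,t)$ extends to $t$ and then beyond it. A maximal execution is therefore defined for all time. ∎

### Proof of Lemma III.2

Represent each abstract link by an underlay edge with a chosen orientation. Thread each connection through its links in their chosen orientations, using private connecting edges. Give these edges a capacity larger than every abstract capacity, so that they never saturate. If a connection's links already form a directed path, it needs only one connecting edge at each end.

Add an agent $o$ with a private link to every old agent. Add an agent $o'$ whose only link goes to $o$ and has capacity $1$. Every pair of old agents that has no path yet receives a private link of capacity $1/2$.

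Activate all pairs containing $o$ and serve them directly. This makes the activated graph connected. The remaining activations depend on the case:

- In case (a), activate the pair of each connection. Send the return message along the reversed path, which loads only the opposite link directions, by the same amounts.
- In case (b), activate the root–leaf pairs of each tree. Let $o$ relay the return messages from the leaves to the roots.

Give each link between $o$ and an old agent a capacity equal to the larger of its two connection counts.

This routing has $\tau=1$. No routing does better, because the message of $o'$ must cross a link of capacity $1$. The added connections share neither directed links nor parent relations with the given ones. ∎

### Proof of Theorem III.3

**Upper bound.** By Lemma III.1(i) and (iii), $\int_0^{T_i}x_i^{-\alpha}\le h$. Applying (4) with $w=1$ gives $T_i\le h^\beta$.

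For the sharp constant, let $f(u)=(1-u^{1/(1-\beta)})^\beta$. Substituting $v=u^{1/(1-\beta)}$ gives

$$\int_0^1f(u)\,du=(1-\beta)\,\Gamma(1-\beta)\Gamma(1+\beta)=c_\alpha.$$

Fix $\delta\in(0,1)$. For $t<T$, define

$$z_i(t)=\int_0^t\min(x_i,\delta),\qquad r(t)=\max_{i:\,T_i\ge t}\big(1-z_i(t)\big)>0.$$

For every $t<T_i$, we have $\int_0^{T_i}(x_i-\delta)_+=1-z_i(T_i)\le r(t)$. Therefore

$$\int_0^T\frac{(x_i-\delta)_+}{r}\le1. \tag{5}$$

When $p_e>0$, we have $\sum_{i:\,e\in i}(x_i-\delta)_+\ge(1-\delta)n_e$. Together with $p_e\le1$ and (5), this gives $\int_0^Tp_e/r\le1/(1-\delta)$.

By convexity, $\min(x,\delta)^{-\alpha}\le x^{-\alpha}+\alpha\delta^{-1-\alpha}(x-\delta)_+$. Lemma III.1(iii) and (5) now yield

$$\int_0^{T_i}\frac{\dot z_i^{-\alpha}}{r}\le H:=\frac{h}{1-\delta}+\alpha\delta^{-1-\alpha}.$$

Put $u(t)=H^{-\beta}\int_0^tr^{-\beta}$. Applying (4) with $w=1/r$ gives $u(t)\le z_i(t)^{1-\beta}$ whenever $T_i\ge t$. Hence $u\le1$ and $r^\beta\le f(u)$, so

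$$T=H^\beta\int_0^Tr^\beta\,\dot u\,dt\le c_\alpha H^\beta.$$

Taking $\delta=h^{-1/(2+\alpha)}$ gives $H=(1+o(1))h$.

**Lower bound: construction.** Fix integers $g_{kl}\ge1$ for $1\le l<k\le K$ such that the numbers

$$r_k=1-\sum_{l<k}r_l\,g_{kl}^{-1/\alpha}$$

are positive. Let $t_k=r_1+\dots+r_k$ and $t_0=0$.

A *level-$k$ link* has capacity $N+1$ and comes with $N\ge2$ connections, its *owners*. Each owner first traverses a fresh path containing $g_{kl}$ level-$l$ links for every $l<k$. It then traverses the link it owns, and ends. Start with one level-$K$ link and apply this rule recursively.

The links form a tree, and each carries its owners and at most one other connection. Give each connection its own two agents and apply Lemma III.2(a). A level-$k$ owner then has $\sum_lg_{kl}+3$ hops.

**Lower bound: dynamics.** By symmetry and uniqueness, the owners of a link have a common rate $x\le1+1/N$. Every connection is an owner of some link, so every rate is at most $2$. If the link has price $p>0$, it follows that $x\ge1-1/N$. In particular, $p=0$ after the owners finish.

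Let $Q$ be the total price on an owner's fresh path. Until the owners finish, $x^{-\alpha}=Q+p$. Considering the cases $p>0$ and $p=0$ gives, uniformly as $N\to\infty$,

$$x=\max(Q,1)^{-1/\alpha}+o(1),\qquad p=(1-Q)_++o(1). \tag{6}$$

We claim that the owners of a level-$k$ link finish at time $t_k+o(1)$, and that its price tends in $L^1$ to the indicator of $[t_{k-1},t_k]$. Both limits are uniform over such links.

By induction on $k$, the function $Q$ tends in $L^1$ to the function that equals $g_{kl}$ on $(t_{l-1},t_l)$ for $l<k$ and vanishes afterwards. Both expressions in (6) are Lipschitz in $Q$. The limiting progress of an owner is thus $1-r_k$ at time $t_{k-1}$, and then grows at rate $1$. This proves the claim, and hence $T\to t_K$.

**Lower bound: parameters.** Fix $\epsilon\in(0,1)$ and put $H=(1-\epsilon)h$. Define recursively

$$\Sigma_k=\sum_{l<k}r_l^{1-\beta},\qquad u_k=\Sigma_k/H^\beta,\qquad g_{kl}=\big\lceil Hr_l^{1-\beta}/\Sigma_k\big\rceil.$$

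Let $K$ be the last index with $u_K\le1-\epsilon$. For $k\le K$, substitution gives

$$r_k\ge1-\Sigma_k^{1+1/\alpha}H^{-1/\alpha}=1-u_k^{1/(1-\beta)}\ge\epsilon.$$

Hence $K-1\le H^\beta/\epsilon$, and every route has at most $H+H^\beta/\epsilon+3\le h$ links when $h$ is large.

Also, $r_k=H^\beta r_k^\beta(u_{k+1}-u_k)\ge H^\beta f(u_k)(u_{k+1}-u_k)$. Since $f$ is decreasing and at most one, summing gives $t_K\ge(c_\alpha-\epsilon)H^\beta$. Let $N\to\infty$, then $h\to\infty$, and finally $\epsilon\to0$. ∎

### Proof of Theorem III.4

**The extremal rate profile.** Define

$$\phi(x)=x^{-\alpha}(1-x),\qquad \psi(x)=-\phi'(x)=x^{-\alpha-1}\big(\alpha+(1-\alpha)x\big).$$

Let $x_0=1+1/\alpha$ and $\psi_0=\psi(x_0)=x_0^{-\alpha-1}/\alpha>0$. We have

$$\psi'(x)=-\alpha x^{-\alpha-2}\big(1+\alpha+(1-\alpha)x\big).$$

Thus $\phi$ is decreasing and strictly convex on the interval where $\psi>0$. This interval contains $(0,x_0]$, and $\phi$ is nondecreasing beyond it. Consequently,

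$$\phi(x)\ge\phi(\xi)-\psi(\xi)(x-\xi)\qquad(x>0,\ 0<\xi\le x_0). \tag{7}$$

For $u\ge0$, define $\xi(u)\in(0,x_0]$ by $\psi(\xi(u))=\psi_0e^u$. This function decreases strictly from $x_0$ to $0$. A change of variables gives

$$\int_0^\infty\xi\,du=\int_0^{x_0}\frac{-x\psi'(x)}{\psi(x)}\,dx=\int_0^{x_0}\Big(\alpha+\frac{\alpha}{\alpha+(1-\alpha)x}\Big)dx=\gamma_\alpha. \tag{8}$$

Since $\phi/\psi\to0$ at $0$, integration by parts gives

$$\int_0^\infty e^{-u}\phi(\xi)\,du=\phi(x_0)+\psi_0x_0=0. \tag{9}$$

Finally,

$$e^{-u}\xi^{-\alpha}=\frac{\psi_0\,\xi}{\alpha+(1-\alpha)\xi}\quad\text{is decreasing in }u. \tag{10}$$

**Upper bound.** Under direct routing, Lemma III.1(ii) gives $\sum_{i:\,T_i>t}\phi(x_i(t))\le0$. Hence, for every $\gamma>0$,

$$\sum_i\int_0^{T_i}e^{\gamma t}\phi(x_i)\,dt\le0. \tag{11}$$

Fix $0<\gamma<\gamma_\alpha$. Put $U=\gamma T_i$ and substitute $u=\gamma(T_i-t)$, so that $\int_0^Ux_i\,du=\gamma$. By (7),

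$$\gamma\int_0^{T_i}e^{\gamma t}\phi(x_i)\,dt\ge e^U\left[\int_0^Ue^{-u}\phi(\xi)\,du+\psi_0\Big(\int_0^U\xi\,du-\gamma\Big)\right].$$

The bracket is continuous in $U$. By (8) and (9), it tends to $\psi_0(\gamma_\alpha-\gamma)>0$. The right side is therefore at least $b_1e^U-b_2$, for constants $b_1,b_2>0$ depending only on $\alpha$ and $\gamma$.

Now (11) gives $b_1e^{\gamma T}\le b_2n$. Since $\gamma<\gamma_\alpha$ was arbitrary and $n\le m(m-1)$, both asymptotic upper bounds follow.

For $\alpha=1$, take $\gamma=2$. By (4), the $i$th term of (11) is at least

$$(e^{T_i}-1)^2-\tfrac12(e^{2T_i}-1)=\tfrac12\big((e^{T_i}-2)^2-1\big).$$

Thus $(e^T-2)^2\le n$.

**Lower bound: intended execution.** Fix $\Delta>0$, let $K$ be large, and put $\xi_j=\xi(j\Delta)$. Take classes $1,\dots,K$ of connections, with sizes

$$N_K=K^2,\qquad N_k=\lceil e^\Delta N_{k+1}\rceil.$$

Their total number satisfies $\ln n=K\Delta+O_\Delta(\log K)$.

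In phase $l$, each class $k\ge l$ is to run at rate $\xi_{k-l}$. Earlier classes are always faster, so the classes finish in order. Phase $l$ ends when class $l$ finishes.

If $D_l$ is the duration of phase $l$, then $\sum_{l\le k}D_l\xi_{k-l}=1$ for every $k$. Summing over $k$ and using (8) gives

$$T\ge\frac{K}{\sum_{j\ge0}\xi_j}\ge\frac{K\Delta}{\gamma_\alpha+x_0\Delta}. \tag{12}$$

**Lower bound: links.** Fix a phase $l$. Put $c=\xi_{K-l}^\alpha$ and

$$\mu_j=c\,N_{l+j}\,\xi_j^{-\alpha}\le N_{l+j}\qquad(0\le j\le K-l).$$

The sequence $N_{l+j}e^{j\Delta}$ is nonincreasing. By (10), so is $\mu_j$. In particular, $cN_l\ge\mu_0\ge\mu_{K-l}=K^2$.

Form a random set of connections as follows. Draw $\theta$ uniformly from $[0,1)$. For each $j$, choose $a_j=\lfloor\mu_j+\theta\rfloor$ members of class $l+j$ uniformly. Then $a_j$ is nonincreasing in $j$, and each member of class $l+j$ is included with probability $c\,\xi_j^{-\alpha}$.

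For every possible outcome, create a link used by exactly that set, with capacity $\sum_ja_j\xi_j$. Give it price equal to the probability of the outcome divided by $c$ during phase $l$, and zero otherwise.

The link is saturated in phase $l$. Its load is smaller in earlier phases, and in phase $l+d$ its load is $\sum_ja_{j+d}\xi_j\le\sum_ja_j\xi_j$. A member of class $l+j$ sees total price $\xi_j^{-\alpha}$ in phase $l$. The intended execution therefore satisfies (2) and (3).

It remains to check that $C_e\ge n_e$. Since $\phi(\xi(u))$ is strictly increasing, (9) gives $\sum_{j\ge0}e^{-j\Delta}\phi(\xi_j)<0$. The terms of this series start negative and change sign once. All its partial sums are thus at most $-\sigma$, for some $\sigma=\sigma(\alpha,\Delta)>0$. Abel summation against $N_{l+j}e^{j\Delta}$ gives

$$C_e-n_e=\sum_ja_j(\xi_j-1)\ge-c\sum_jN_{l+j}\phi(\xi_j)-Kx_0\ge\sigma K^2-Kx_0,$$

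which is positive for large $K$.

Choose the largest $K$ for which the connections fit on distinct pairs of $m-2$ agents, and apply Lemma III.2(a). Then $K\Delta=(2-o(1))\ln m$. Letting $m\to\infty$ and then $\Delta\to0$ in (12) completes the proof. ∎

### Proof of Theorem III.5

Put

$$\eta=\frac{\alpha^\alpha}{(1+\alpha)^{1+\alpha}}=\max_{0\le f\le1}f(1-f)^\alpha=\max_{v\ge1}\,(v-1)v^{-1-\alpha}.$$

The last maximum is attained at $v=1+1/\alpha$. Note that $\eta^\beta=\beta\alpha^{\alpha\beta}$ and $d_\alpha=\beta\eta^{2\beta}$.

**Upper bound.** Fix $\theta>1$, and define $\gamma$ by $(\beta\gamma)^{-1-\alpha}=\theta^2\eta^2m$. Thus $\gamma\to0$ as $m\to\infty$. For each multicast tree $\mathcal T$, let

$$P_{\mathcal T}=\int_0^Te^{\gamma t}\sum_{j\in\mathcal T}q_j(1-x_j)_+\,dt.$$

Let $f_i$ be the amount of data that connection $i$ sends at rates above $1$. At such rates, (3) gives $q_i(x_i-1)\le\eta x_i$. Lemma III.1(ii) therefore implies

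$$\sum_{\mathcal T}P_{\mathcal T}\le\sum_i\eta f_ie^{\gamma T_i}. \tag{13}$$

Fix $\delta\in(0,1)$ and $i\in\mathcal T$. The set $\Omega=\{t<T_i:x_i\le\delta\}$ has measure at least $T_i-1/\delta$, and $\int_\Omega x_i\le1-f_i$. Lemma III.1(iii) gives

$$P_{\mathcal T}\ge(1-\delta)\int_\Omega e^{\gamma t}x_i^{-\alpha}\,dt.$$

Apply (4) on $\Omega$ with the increasing weight $w=e^{\gamma t}$. This yields

$$(1-f_i)^\alpha P_{\mathcal T}\ge(1-\delta)\,\theta^2\eta^2m\,e^{\gamma T_i}\big(e^{-\beta\gamma/\delta}-e^{-\beta\gamma T_i}\big)_+^{1+\alpha}.$$

Choose $\delta$ small and $U_0$ large, depending only on $\theta$ and $\alpha$. For all large $m$,

$$(1-f_i)^\alpha P_{\mathcal T}\ge\theta\eta^2m\,e^{\gamma T_i}\qquad\text{whenever }\gamma T_i\ge U_0. \tag{14}$$

Since $f_i(1-f_i)^\alpha\le\eta$, every $i\in\mathcal T$ satisfies

$$\eta f_ie^{\gamma T_i}\le\frac{P_{\mathcal T}}{\theta m}+\eta e^{U_0}.$$

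There are at most $m$ trees, each with fewer than $m$ connections. Substituting into (13) gives $(1-1/\theta)\sum_{\mathcal T}P_{\mathcal T}\le\eta e^{U_0}m^2$.

Either $\gamma T<U_0$, or (14) applies to the last connection to finish. In both cases $e^{\gamma T}=O_\theta(m)$, that is,

$$T\le\beta(\theta^2\eta^2m)^\beta\big(\ln m+O_\theta(1)\big).$$

Since $\theta>1$ was arbitrary, the upper bound follows.

**Lower bound: parameters.** Fix $\epsilon\in(0,1)$ and integers $F>A\ge1$. Put

$$v=1+A/F\in(1,2),\qquad R=(1-e^{-\beta\epsilon})^{-1}.$$

For an integer $L$, define

$$G=\Big(\frac{LR}{\alpha}\Big)^{\alpha},\quad g_j=\big\lceil Ge^{(1-\beta)\epsilon j}\big\rceil,\quad \xi_j=v\,g_j^{-1/\alpha},\quad b=\Big\lceil\frac{(G+1)R}{v-1}\Big\rceil.$$

Take the largest $L$ with $Lb\le(1-\epsilon)m$. Then

$$L=(1+o(1))\,R^{-1}\big((1-\epsilon)\,m\,\alpha^\alpha(v-1)\big)^\beta,\qquad\sum_{j\ge0}\xi_j\le\frac{\alpha v}{L}. \tag{15}$$

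For large $m$ we have $G>(2F)^\alpha$, and hence $\xi_j<1/F$. Finally, let $K=\lfloor(1-\epsilon)\epsilon^{-1}\ln m\rfloor$, $B_K=1$, and $B_k=\lceil e^\epsilon B_{k+1}\rceil$.

**Lower bound: trees.** Class $k\in\{1,\dots,K\}$ consists of $B_k$ *bundles* of $A$ trees each. Each tree has a path of $L$ connections starting at its root, called *gates* $1,\dots,L$. Gate $s$ also has $b$ child connections leading to leaves. These form *block* $s$. The total number of trees is $M=O(m^{1-\epsilon})$.

We place the trees on agents as follows. Number them $z=1,\dots,M$, and give each its own root. Index a separate pool of relays by integers, and let gate $s$ of tree $z$ end at relay $z+(-1)^s\lceil s/2\rceil$. Take $L$ further disjoint sets of $b$ agents, and use the $s$th set as the leaves of block $s$ in every tree.

For $s\ge2$, the endpoints of gate $s$ differ by exactly $s$. The endpoints of any connection therefore determine both $s$ and $z$, so all the pairs are distinct. We have used at most $2M+L+Lb\le m-2$ agents for large $m$. Add idle agents to reach $m-2$.

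**Lower bound: links.** The phases are the pairs $(l,s)\in\{1,\dots,K\}\times\{1,\dots,L\}$, in lexicographic order. In phase $(l,s)$, the connections have the following roles:

- In each class-$l$ tree, gate $s$ is *released* and block $s$ is *running*.
- In each class-$l$ tree, gate $s+1$ is *held*, if it exists.
- In each tree of a later class, gate $1$ is *held*.

For every bundle of class $l+j$ that has held gates, create $g_j$ links belonging to this phase. Each carries the $A$ held gates of that bundle and $F$ running connections. Its capacity is

$$Fv+A\xi_j\in(F+A,\,2F). \tag{16}$$

Each running connection is placed on at most one such link. There are enough of them, because

$$F\sum_{j=0}^{K-l}B_{l+j}\,g_j\le FB_l(G+1)R\le AB_l\,b.$$

Give each leftover running connection a private link of capacity $3$, and each gate a private link of capacity $2$. All links satisfy $C_e\ge n_e$, so Lemma III.2(b) applies.

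**Lower bound: dynamics.** We show that every execution passes through the phases in order, with the following state at the start of each phase:

- The released gates and running blocks of all earlier phases have finished.
- Within each class, all other connections have a common progress below $1$.
- This common progress is nonincreasing in the class index.

This holds at time zero. Suppose it holds at the start of a phase. Consider the period until some connection on a link of this phase finishes.

*Step 1: released gates.* A link of an earlier phase has load at most $2A<F+A$, so its price is zero. Each released gate therefore runs at rate $2$ until it finishes. Leftover running connections keep up with their gates.

*Step 2: running blocks.* On a link of the current phase, each running connection is backlogged or has rate $2$. If one has rate $2$, the price is at most $2^{-\alpha}$. All $F$ of them then have rate at least $2$, contradicting (16). Hence they are all backlogged, their common rate is below $2$, and the price exceeds $2^{-\alpha}$.

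*Step 3: held gates.* Each held gate crosses more than $(2F)^\alpha$ of these links, so its rate is below $1/F$. It is backlogged, since it either has no parent or follows a released gate.

*Step 4: later phases.* We show, in phase order, that the links of every later phase have price zero. The blocks of such a phase descend from currently held gates. Any gates strictly below the held gate on the way to a block use only their private links and links of intermediate phases. The latter have price zero by induction.

Each of these gates would run at rate $2$ if backlogged. Each block connection would run at rate at least $1$ if backlogged, by Lemma III.1(i). Going down the tree, none of them can build a backlog, so all run at the rate of their held ancestor. The load on a link of the later phase is thus below $F\cdot(1/F)+2A\le F+A$, and its price is zero.

*Step 5: rates.* The connections on the links of the current phase are all backlogged and see no other prices. Their rates are therefore the unique α-fair allocation on these links. Price $v^{-\alpha}$ on every link, rate $v$ for running connections, and rate $\xi_j$ for held gates of class $l+j$ satisfy (2) and (3), so these are the rates.

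The running connections on these links start level with or ahead of every held gate, and they are faster. They finish together, before any held gate does. Since $\xi_j$ is nonincreasing, the stated conditions hold at the start of the next phase.

**Lower bound: total time.** Let $D_k$ be the total duration of phases $(k,1),\dots,(k,L)$. A block of class $k$ starts its phase with progress at most $\sum_{l\le k}D_l\xi_{k-l}$. Hence

$$\frac{vD_k}{L}+\sum_{l\le k}D_l\,\xi_{k-l}\ge1\qquad(k<K).$$

We omit $k=K$ because the very last phase has no held gates. Summing over $k$ and using (15) gives $T\ge\beta(K-1)L/v$. Therefore

$$T\ge(1-o(1))\,\frac{\beta(1-\epsilon)^{1+\beta}}{\epsilon R}\,\alpha^{\alpha\beta}\big((v-1)v^{-1-\alpha}\big)^\beta\,m^\beta\ln m.$$

This is $\Omega(m^\beta\log m)$ for every $\alpha>0$.

If $\alpha\ge1$, the rational number $v\in(1,2)$ can be taken arbitrarily close to $1+1/\alpha$. Also, $\epsilon R\to1/\beta$ as $\epsilon\to0$. The constant then tends to $\beta^2\alpha^{\alpha\beta}\eta^\beta=d_\alpha$.

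Finally, no root–leaf pair is a connection of this abstract system. Direct routing in the resulting instance thus uses only private links, the slowest of capacity $1/2$, and finishes at time $2$. This proves the remark after the theorem. ∎
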